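# On the Exact Rate at Which the Returns of Width Diminish

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Lakshman (2024) bound the forgetting of a network of width $W$ and row density $\alpha$ by a multiple of $W^{-\beta}\alpha^{(1-2\beta)/2}$. They assume that training moves the weights by a relative distance of order $(\alpha W)^{-\beta}$, and they fit values of $\beta$ well below the $1/2$ of kernel theory. We ask whether gradient training can produce such exponents asymptotically, and whether the same exponent then governs forgetting. We study gradient flow for shallow ReLU networks with task-specific heads in input dimension $d\ge4$. Every $\beta\in(\frac1{d-1},\frac12)$ occurs, and the training time decides which. Throughout this range their rate is a *lower* bound on forgetting. For $\beta>\frac2{d+1}$ it is exact, with an explicit constant and square-root growth in the number of tasks.

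## 1 Introduction

A network trained on a sequence of tasks tends to forget the early ones. Wider networks forget less (Mirzadeh et al., 2022), but Guha and Lakshman (2024) found that the benefit fades at large widths. Their analysis assumes that a task changes a layer with $m$ active rows by a relative amount at most $\gamma m^{-\beta}$. Their fits give $\beta=0.311$ and $\beta=0.12$.

Two things remain unexplained. First, kernel theory gives $\beta=1/2$ for a fixed training time, so smaller exponents could be artifacts of finite width. Second, an upper bound cannot show that returns diminish. Their bound also contains the product of the layer norms, which has order $\sqrt m$ in the model below, so there it diverges whenever $\beta<1/2$.

We identify a mechanism that produces these exponents and compute the forgetting it causes. With a freshly initialized head, the network starts each task from a rough random function. Gradient flow removes this function one frequency band at a time, mostly by moving the shared rows. For $d\ge4$ this motion outgrows the motion needed to learn the target, and it disturbs the earlier tasks.

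**Contributions**

1. We prove the distance assumption for gradient flow, with explicit $\gamma$, for every $\beta\in(\frac1{d-1},\frac12)$. This requires following a finite network for times up to almost $m^{d/(d-1)}$.
2. We prove that forgetting between tasks $t$ and $t'$ is at least a constant times $\sqrt{t'-t}\,W^{-\beta}\alpha^{(1-2\beta)/2}$. For $\beta>\frac2{d+1}$ we prove the matching upper bound with the same constant.
3. We show that tuning the training time over this range leaves an error on old tasks between $W^{-3/(2d)}$ and $W^{-3/(2d+1)}$, up to logarithms.

## 2 Related Works

### 2.1 Continual Learning

Doan et al. (2021) and Hidekel and Raviv (2026) describe forgetting through the tangent kernel. Graldi et al. (2025) derive infinite-width dynamics with feature learning. Wenger et al. (2023) observe that longer training erodes the benefit of width, an effect our theorem quantifies. Random masks were used by Masse et al. (2018) and analyzed in linear models by Hiratani (2024).

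The closest finite-width guarantee is that of Taheri et al. (2025), for quadratic networks on XOR clusters. Their upper bound contains the squared training time divided by $\sqrt W$. We know of no earlier matching upper and lower bounds on forgetting in a nonlinear network with a width exponent below $1/2$.

### 2.2 Wide Networks

Lazy training was developed by Jacot et al. (2018) and Chizat et al. (2019). The sharp general condition of Boix-Adserà and Littwin (2023) corresponds, in our scaling, to times of order $\sqrt m$.

Our starting point is the result of Chen et al. (2024) that the random initial function lies outside the tangent kernel's Hilbert space. They take the width to infinity first and study generalization on one task. Chizat et al. (2026) treat infinite-width ReLU training as a flow of interacting charges.

We borrow two further ideas. Describing a displacement by a Poisson equation with a random source comes from random matching (Caracciolo et al., 2014). Bounding fluctuations by a sensitivity estimate and a Poincaré inequality is standard in stochastic homogenization (Gloria and Otto, 2011).

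## 3 Preliminary

### 3.1 Notation

Fix $d\ge4$ and put $q=d-1$. Let $\mu$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^d$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm. Functions on $S$ are extended to be constant along rays, so their gradients are tangential.

Let $\phi(z)=\max(z,0)$, and define $(\Phi\sigma)(x)=\int\phi(w\cdot x)\,d\sigma(w)$. We identify a function $g$ with the measure $g\,d\mu$. The operator $\Phi$ multiplies spherical harmonics of degree $\ell$ by a number $\phi_\ell$. This number is nonzero exactly when $\ell$ is even or $\ell=1$, and we call those degrees *admissible*. For even $\ell\ge2$ (see Bach, 2017),

$$|\phi_\ell|=\frac{\Gamma(d/2)\,\Gamma(\frac{\ell-1}2)}{4\pi\,\Gamma(\frac{\ell+d+1}2)}.$$

With $\Delta$ the spherical Laplacian, put $\Theta=(1-\Delta)\Phi^2$. Its eigenvalues at even degrees are asymptotic to $\vartheta\ell^{-d}$, where $\vartheta=2^{d-2}\Gamma(d/2)^2/\pi^2$.

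Let $m=\alpha W$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le(\log m)^CY$ for large $m$. An event has *overwhelming probability* if it fails with probability $O(m^{-D})$ for every $D$.

### 3.2 Problem Setup

There is a fixed number $T$ of tasks. Task $k$ has inputs drawn from $\mu$, a target $y_k=\Phi g_k$ with $g_k$ bounded, and loss $\frac12\|f-y_k\|^2$. Any sum of a smooth even function and a linear function is such a target. The tasks may be related in any way.

Let $\mathbf M_t$ be the network after task $t$. For $t'>t$, let $\mathbf M_{t'}$ be the network after task $t'$, evaluated with the head and mask of task $t$. We measure forgetting by

$$\epsilon_{t,t'}=\big(\mathbb E\|\mathbf M_{t'}-\mathbf M_t\|^2\big)^{1/2}.$$

### 3.3 Training Setup

The shared layer has rows $w_1,\dots,w_W\in S$, with initial values $w_i^0$ drawn independently from $\mu$. Let $\mathbf A_k$ be this layer after task $k$.

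Each row belongs to the active set $\mathcal A_k$ independently with a fixed probability $\alpha\in(0,1]$. Task $k$ has its own head, with independent initial weights $a_i^k\sim N(0,1)$ for $i\in\mathcal A_k$. We set $a_i^k=0$ otherwise. The network for task $k$ is

$$f(x)=m^{-1/2}\sum_i a_i^k\phi(w_i\cdot x)=\Phi\sigma^k,\qquad \sigma^k=m^{-1/2}\sum_i a_i^k\delta_{w_i}.$$

We train each task by gradient flow for time $s_*$, keeping the rows on the sphere. With $u=\Phi^2(\sigma^k-g_k)$, the flow is

$$\dot a_i^k=-m^{-1/2}u(w_i),\qquad \dot w_i=-m^{-1/2}a_i^k\nabla u(w_i)\qquad(i\in\mathcal A_k).\tag{1}$$

The kernel of $\Phi^2$ is the arc-cosine kernel, which is $C^2$. Hence the flow is well defined and is $C^1$ in its initial data.

## 4 Theoretical Analysis

We state the results and outline the argument. Complete proofs are in Appendix A.

### 4.1 Main Theorem

Define $\gamma>0$ by

$$\gamma^2=\frac d{(d-2)!}\int_0^\infty r^{d-4}\big(1-e^{-\vartheta r^{-d}}\big)^2dr.$$

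**Theorem 4.1.** *Let $\frac1{d-1}<\beta<\frac12$ and $s_*=m^{d(1-2\beta)/(d-3)}$. The following hold as $W\to\infty$.*

*(i) With overwhelming probability, each task is learned to $L^2$ error $\tilde O(s_*^{-3/(2d)})$ and every head weight moves by $o(m^{-\beta})$. Moreover,*

$$\left(\mathbb E\,\frac{\|\mathbf A_k[\mathcal A_k]-\mathbf A_{k-1}[\mathcal A_k]\|_F^2}{\|\mathbf A_{k-1}[\mathcal A_k]\|_2^2}\right)^{1/2}=(\gamma+o(1))\,m^{-\beta},$$

*where the ratio is taken to be zero if $\mathcal A_k$ is empty.*

*(ii) For $t<t'\le T$,*

$$\epsilon_{t,t'}\ge\Big(\frac{\gamma}{\sqrt2\,d}+o(1)\Big)\sqrt{t'-t}\;W^{-\beta}\alpha^{\frac{1-2\beta}2}.$$

*(iii) If $\beta>\frac2{d+1}$, then (ii) holds with equality.*

*Each statement is uniform for $\beta$ in compact subsets of its range.*

Neither $\beta$ nor $\gamma$ depends on the targets. In terms of training time, (iii) reads

$$\epsilon_{t,t'}\sim\frac\gamma{\sqrt2\,d}\sqrt{\frac{t'-t}W}\;s_*^{(d-3)/(2d)}.$$

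The density $\alpha$ has disappeared. At equal training time, a sparser mask disturbs fewer rows but moves each one farther, and the two effects cancel. The factor $\alpha^{(1-2\beta)/2}$ appears because holding $\beta$ fixed trains a smaller subnetwork for less time.

Longer training improves the fit and increases forgetting. The next result bounds the best compromise.

**Corollary 4.2.** *Fix $c>0$ and $t<t'$. For every training time $s_*\in[m^c,m^{d/(d-1)-c}]$,*

$$\big(\mathbb E\|\mathbf M_{t'}-y_t\|^2\big)^{1/2}\gtrsim W^{-3/(2d)}.$$

*For $s_*=m^{2d/(2d+1)}$, the left side is $\tilde O(W^{-3/(2d+1)})$.*

### 4.2 Proof Sketch

We use the scales

$$\Lambda=s_*^{1/d},\qquad B=\Lambda^{q/2-1},\qquad \rho=\frac B{\sqrt m}=m^{-\beta},\qquad \eta=\Lambda\rho=\sqrt{\frac{\Lambda^q}m},\qquad \omega=\eta^{1/q}.$$

Training fits frequencies up to $\Lambda$ and moves a row by about $\rho$. The condition $\beta>\frac1{d-1}$ says that $\eta$ is a negative power of $m$.

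#### 4.2.1 Motion of the Active Rows

Let $\sigma_0^k$ be $\sigma^k$ before any task is trained. The linearized flow has potential $\bar u_s^k=e^{-s\Theta}\Phi^2(\sigma_0^k-g_k)$. It predicts the displacement

$$D_i^k=-m^{-1/2}a_i^k\int_0^{s_*}\nabla\bar u_s^k(w_i^0)\,ds,$$

where $a_i^k$ takes its initial value. Put $D_i=\sum_{t<k\le t'}D_i^k$.

**Lemma 4.3.** *With overwhelming probability, $|D_i^k|\lesssim\rho$ and task $k$ moves row $i$ by $D_i^k+\tilde O(\omega\rho)$, for all $i,k$. Moreover,*

$$\mathbb E|D_i|^2=(\gamma^2/d+o(1))(t'-t)\alpha\rho^2.$$

#### 4.2.2 Sensitivity to the Old Head

Summing these errors over the rows would lose a factor $\sqrt m$. Cancellation is not automatic, because the later trajectory depends on the old head. We therefore differentiate with respect to that head.

Fix an orthonormal basis of admissible harmonics $Y$ with $\|Y\|_\infty\le C\sqrt{\log(2+\deg Y)}$. Such bases exist by random choice (Burq and Lebeau, 2013). Let $F_Y$ be the change in $\sigma^t(Y)$ from the end of task $t$ to the end of task $t'$. Then

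$$\|\mathbf M_{t'}-\mathbf M_t\|^2=\sum_Y\phi_{\deg Y}^2F_Y^2.\tag{2}$$

Let $a\in\mathbb R^{\mathcal A_t}$ be the initial head of task $t$, and define

$$G_Y=\big(m^{-1/2}\nabla Y(w_i^0)\cdot D_i\big)_{i\in\mathcal A_t}.$$

Given the masks, $G_Y$ is independent of $a$. For the proof we also allow $g_t$ to be replaced by $\varsigma g_t$, with $|\varsigma|\le1$.

**Lemma 4.4.** *The following hold with overwhelming probability, uniformly in $\varsigma$.*

*(a) For every $Y$ of degree $\kappa\in[1,m^{1/q}]$,*

$$|\nabla_aF_Y-G_Y|+|\partial_\varsigma F_Y|\lesssim\mathcal E_\kappa:=\kappa\Big(\omega\rho+\eta^2+\kappa^2\rho^2+\eta\sqrt{\kappa^q/m}\Big).$$

*(b) For each fixed $Y$, $\;|G_Y\cdot(\nabla_aF_Y-G_Y)|\lesssim\omega\rho^2$.*

#### 4.2.3 From Sensitivity to Forgetting

Gaussian integration by parts and (b) show that $F_Y$ is asymptotically at least as large as $G_Y\cdot a$ in mean square. The Poincaré inequality and (a) show that the two agree when $\eta^2\ll\rho$. This condition is $\beta>\frac2{d+1}$.

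## 5 Discussion

In this model the rate proposed by Guha and Lakshman is attained by gradient flow, including its exponent on $\alpha$. The product of layer norms is absent, and the dependence on the number of tasks is a square root. The exponent $\beta$ is set by the input dimension and the training time. If the time is proportional to the width, then $\beta=3/(2d)$, and forgetting below $\epsilon$ requires width at least of order $\epsilon^{-2d/3}$.

**Limitations.** We do not prove the matching upper bound for $\frac1{d-1}<\beta\le\frac2{d+1}$, and we do not treat times beyond $m^{d/(d-1)}$. The model has one shared layer with unit rows, uniform inputs, and a population loss. The fits of Guha and Lakshman come from a different experimental protocol, and we do not claim that this mechanism accounts for their numerical values.

## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
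- Boix-Adserà, E., Littwin, E. (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
- Burq, N., Lebeau, G. (2013). Injections de Sobolev probabilistes et applications. *Ann. Sci. ENS*.
- Caracciolo, S., Lucibello, C., Parisi, G., Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E*.
- Chen, G., Li, Y., Lin, Q. (2024). On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.
- Chizat, L., Colombo, M., Colombo, R., Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Dai, F., Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
- Doan, T., et al. (2021). A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. arXiv:2010.04003.
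- Gloria, A., Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*
- Graldi, J., et al. (2025). The importance of being lazy: scaling limits of continual learning. arXiv:2506.16884.
- Guha, E., Lakshman, V. (2024). On the diminishing returns of width for continual learning. arXiv:2403.06398.
- Hidekel, I. N., Raviv, D. (2026). Catastrophic forgetting is low-rank. arXiv:2606.18024.
- Hiratani, N. (2024). Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Masse, N., Grant, G., Freedman, D. (2018). Alleviating catastrophic forgetting using context-dependent gating and synaptic stabilization. *PNAS*.
- Mirzadeh, S. I., et al. (2022). Wide neural networks forget less catastrophically. arXiv:2110.11526.
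- Taheri, H., Ghosh, A., Mazumdar, A. (2025). On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wenger, J., Dangel, F., Kristiadi, A. (2023). On the disconnect between theory and practice of overparametrized neural networks. Preprint.

## A Theoretical Analysis

### A.1 Frequency Blocks

Write $\langle\psi,\psi'\rangle_H=\int(\psi\psi'+\nabla\psi\cdot\nabla\psi')\,d\mu$. Let $P_\lambda$, $\lambda=1,2,4,\dots$, be a smooth dyadic partition of unity in the degree, restricted to admissible degrees. Its range $E_\lambda$ has dimension $O(\lambda^q)$. On $E_\lambda$ we have $\|\psi\|_H\asymp\lambda\|\psi\|$, $\Phi^2\asymp\lambda^{-d-2}$ and $\Theta\asymp\lambda^{-d}$.

Put $p_\lambda=\max(1,\lambda/\Lambda)^{q/2}$ and $\tau_\lambda=\min(1,\Lambda/\lambda)^d$. Then

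$$\sum_\lambda\tau_\lambda p_\lambda^2\lesssim1,\qquad \lambda\rho\le\eta p_\lambda,\qquad \sqrt{\lambda^q/m}\le\eta p_\lambda.\tag{3}$$

We use the standard localization estimate (Dai and Xu, 2013, §2.6). If $b$ is smooth and supported in a fixed compact subset of $(0,\infty)$, the $n$th derivatives of the kernel of the multiplier $b(\ell/\lambda)$ are at most

$$C\lambda^{q+n}(1+\lambda\operatorname{dist}(w,v))^{-q-1}.$$

Here $C$ depends on $b$ only through bounds on finitely many derivatives. Restricting to even degrees averages the kernel over $\pm v$. By the formula for $\phi_\ell$, the kernel $K$ of $P_\lambda\Phi^2e^{-s\Theta}$ therefore satisfies

$$|\nabla^nK(w,v)|\le C\lambda^{q+n-d-2}e^{-cs\lambda^{-d}}(1+\lambda\operatorname{dist}(w,\pm v))^{-q-1}.\tag{4}$$

The same bounds hold for a wider cutoff equal to the identity on $E_\lambda$.

### A.2 The Good Event

With overwhelming probability, the initial weights satisfy:

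**(G1)** $|a_i^k|\lesssim1$, and every cap of radius $m^{-1/q}$ contains $\tilde O(1)$ rows.

Under (G1), any points $v_i$ within $m^{-1/q}$ of $w_i^0$ satisfy, for all $v$,

$$\sum_i(1+\lambda\operatorname{dist}(v,\pm v_i))^{-q-1}\lesssim1+m\lambda^{-q}.\tag{5}$$

Reproducing $\psi\in E_\lambda$ with the wider cutoff and applying Cauchy–Schwarz gives

$$\frac1m\sum_i|\nabla^n\psi(v_i)|^2\lesssim\lambda^{2n}(1+\lambda^q/m)\|\psi\|^2.\tag{6}$$

Let $h=\omega/\Lambda$, so that $mh^q=1/\eta$. Partition $S$ into cells $Q$ of diameter at most $h$ and measure at least $ch^q$. We impose four more conditions on the initial weights, for all $\lambda,\nu\le m^{1/q}$.

**(G2)** For all $Q,j,k$,

$$\frac1m\sum_{w_i^0\in Q}1_{i\in\mathcal A_k}=\mu(Q)(1+\tilde O(\omega)),\qquad \frac1m\sum_{w_i^0\in Q}a_i^ja_i^k=\mu(Q)(1_{j=k}+\tilde O(\omega)).$$

**(G3)** $\|P_\lambda\sigma_0^k\|_\infty\lesssim\lambda^{q/2}$.

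**(G4)** Let $\partial,\partial'$ be partial derivatives of orders $n,n'\le2$. For all $\psi\in E_\lambda$ and $\psi'\in E_\nu$ of unit $L^2$ norm, and $v_i=v_i'=w_i^0$,

$$\Big|\frac1m\sum_ic_i\,\partial\psi(v_i)\,\partial'\psi'(v_i')-\frac1\alpha\mathbb E\big[c_1(\partial\psi\,\partial'\psi')(w_1^0)\big]\Big|\lesssim\lambda^n\nu^{n'}\eta p_\lambda p_\nu.\tag{7}$$

The allowed weights $c_i$ are $1_{i\in\mathcal A_k}$ and $a_i^ja_i^k$, and also, for $k>t$,

$$1_{i\in\mathcal A_t}a_i^kZ(w_i^0)\quad\text{and}\quad(a_i^t)^2a_i^kZ(w_i^0).$$

Here $Z$ is an entry of $\kappa^{-1}\nabla Y$ or $\kappa^{-2}\nabla^2Y$, for a basis harmonic of degree $\kappa\le m^{1/q}$. For these last two weights the expectation in (7) is zero.

**(G5)** For each $Y$ in a fixed finite set and all $\psi\in E_\lambda$,

$$\Big|m^{-1/2}\sum_i(G_Y)_i\psi(w_i^0)\Big|\lesssim\rho\sqrt{\lambda^q/m}\,\|\psi\|.$$

**Lemma A.1.** *These conditions hold with overwhelming probability.*

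*Proof.* For (G2) and (G4), truncate the Gaussian weights at $\log m$, which changes their moments negligibly. Bernstein's inequality gives (G2), since $(mh^q)^{-1/2}=\eta^{1/2}\le\omega$.

Given the rows and masks, $P_\lambda\sigma_0^k(w)$ is a centered Gaussian of variance $\tilde O(\lambda^q)$, by (6). A union bound over a net of polynomial size gives (G3).

For (G4), write the bilinear form in orthonormal bases and divide by $\lambda^n\nu^{n'}$. It becomes $m^{-1}\sum c_ix_i{x_i'}^\top$, with independent terms. We have $|x_i|^2\le C\lambda^q$ and $|x_i'|^2\le C\nu^q$, and both vectors have bounded second-moment matrices. Matrix Bernstein (Tropp, 2012) bounds the deviation in operator norm by

$$\tilde O\Big(\sqrt{(\lambda^q+\nu^q)/m}+(\lambda\nu)^{q/2}/m\Big)=\tilde O(\eta p_\lambda p_\nu).$$

For (G5), let $H$ be the kernel of $(1-\Delta)^{-1}(1-e^{-s_*\Theta})$. It is zonal and $C^1$, so $\nabla_1H(w,w)=0$. Thus

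$$D_i^k=-\frac{a_i^k}{\sqrt m}\Big(\frac1{\sqrt m}\sum_{j\ne i}a_j^k\nabla_1H(w_i^0,w_j^0)-\nabla(Hg_k)(w_i^0)\Big).\tag{8}$$

The last term in parentheses is $O(1)$ by localization. The blocks of $\nabla_1H(w,\cdot)$ have norm $O(\tau_\lambda\lambda^{q/2-1})$. By (3) and (6), the second moment of $D_i^k$ given the rows and masks is $\tilde O(\rho^2)$.

For a fixed unit $\psi$, the contribution of task $k$ to (G5) is conditionally a centered Gaussian polynomial of degree two with no diagonal terms. Its variance is at most twice the sum over $i$ of the second moments of its terms, hence $\tilde O(\rho^2/m)$. Gaussian hypercontractivity and a union bound over a basis of $E_\lambda$ give (G5). ∎

Let $\Omega$ be the event that the conditions hold both for $a$ and for $-a$. By (6), they persist with larger constants when $a$ moves by at most $1/m$. The estimates in A.3–A.5 are deterministic consequences of the conditions, so they hold on this neighborhood too.

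The path length of a task is at most $(s_*\cdot\text{initial loss})^{1/2}$. All weights and outputs therefore have moments polynomial in $m$, and $\Omega^c$ contributes negligibly to their expectations.

### A.3 Proof of Lemma 4.3

Let $J^k\psi$ be the gradient of $\sigma^k(\psi)$ with respect to all weights, and put

$$\Gamma^{jk}(\psi,\psi')=J^j\psi\cdot J^k\psi'=\frac1m\sum_i\big(a_i^ja_i^k\nabla\psi\cdot\nabla\psi'+1_{j=k}1_{i\in\mathcal A_k}\psi\psi'\big)(w_i).$$

During task $k$, (1) gives

$$\tfrac d{ds}\sigma^j(\psi)=-\Gamma^{jk}(\psi,u).\tag{9}$$

Write $\|u\|_*=\|u\|_{C^1}+\Lambda^{-1}\|u\|_{C^2}$.

**Lemma A.2.** *On $\Omega$, every weight stays within $\tilde O(\rho)$ of its initial value. During each task,*

$$\|u_s\|_*+\|\bar u_s\|_*\lesssim\frac B{1+s},\qquad\|u_s-\bar u_s\|_*\lesssim\frac{\omega B}{1+s},\tag{10}$$

$$\sum_\lambda p_\lambda(1+\lambda/\Lambda)\int_0^{s_*}\|P_\lambda u_s\|_H\,ds\lesssim B.\tag{11}$$

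*The final error of the task is $\tilde O(\Lambda^{-3/2})$.*

*Proof.* Stop the process when a row or head weight has moved by $m^{-1/q}$. We argue by induction on the task $k$. Let $X=\sup_s(1+s)\|u_s\|_*$ over the part of task $k$ before the stopping time.

*High frequencies.* For $\lambda>1/h$, (4) and (5) bound both $\|P_\lambda u_s\|_*$ and $\|P_\lambda\bar u_s\|_*$ by $\tilde O(\Lambda^{-1}\lambda^{-d}(\sqrt m+\lambda^q/\sqrt m))$. The sum over these $\lambda$ is

$$\tilde O(\Lambda^{-1}h^d\sqrt m)=\tilde O(\omega B\Lambda^{-d}).$$

*The linear solution.* For $\lambda\le1/h$, (G3) and (4) give

$$\|P_\lambda\bar u_s\|_*\lesssim(1+\lambda/\Lambda)\lambda^{q/2-1}\lambda^{-d}e^{-cs\lambda^{-d}}.$$

Since $s\le\Lambda^d$, summing gives $\|\bar u_s\|_*\lesssim B/(1+s)$.

*The error.* Let $\lambda\le1/h$, and let $\psi$ be an $n$th derivative in $w$ of the kernel $K(w,\cdot)$ in (4). Freeze the integrand of $\Gamma^{kj}(\psi,u)$ on each cell. The masses err by $\tilde O(\omega)\mu(Q)$, by (G2) and the stopping rule. Each row is within $2h$ of every point of its initial cell, and the envelope in (4) varies by a bounded factor at that scale. Hence

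$$|\Gamma^{kj}(\psi,u)-1_{j=k}\langle\psi,u\rangle_H|\lesssim\lambda^{n-d-1}e^{-cs\lambda^{-d}}\big((\omega+h\lambda)\|u\|_{C^1}+h\|u\|_{C^2}\big).$$

The last factor is at most $\omega(1+\lambda/\Lambda)\|u\|_*$.

Apply Duhamel's formula to (9), including the change in $\sigma^k$ during earlier tasks. On those tasks $\int\|u\|_*\lesssim B$ by induction. We obtain

$$\|P_\lambda(u_s-\bar u_s)\|_*\lesssim\omega(1+\lambda/\Lambda)^2\lambda^{-d}\Big(Be^{-cs\lambda^{-d}}+X\int_0^s\frac{e^{-c(s-r)\lambda^{-d}}}{1+r}dr\Big).$$

Splitting the integral at $s/2$ bounds this by

$$\tilde O\big(\omega(B+X)(1+\lambda/\Lambda)^2\min\{\lambda^{-d},(1+s)^{-1}\}\big).$$

Summing over $\lambda$ gives $(1+s)\|u_s-\bar u_s\|_*\lesssim\omega(B+X)$. As $\omega$ is a negative power of $m$, we get $X\lesssim B$ and (10). By (1), every weight moves by $\tilde O(\rho)$. Since $\rho m^{1/q}$ is a negative power of $m$, the process never stops.

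*The remaining claims.* The mean value theorem and (6) give, at all times and for all $\lambda$,

$$\|P_\lambda(\sigma^k-\sigma_0^k)\|\lesssim\lambda B\big(1+\sqrt{\lambda^q/m}\big).\tag{12}$$

It follows that $\|P_\lambda(\sigma^k-g_k)\|\lesssim\lambda^{q/2}$ for $\lambda\ge\Lambda$. Up to $m^{1/q}$ this uses (G3) and (12), and beyond it uses (6) directly. The terms of (11) with $\lambda>\Lambda$ are therefore $\tilde O(\Lambda^{q/2}/\lambda)$, and the others are covered by (10).

Likewise, block $\lambda$ of the final residual has norm $\tilde O(\lambda^{-3/2})$ for $\lambda>\Lambda$. For $\lambda\le\Lambda$ it has norm $\tilde O(\lambda^{d/2}B\Lambda^{-d})$, by (10). Both sum to $\tilde O(\Lambda^{-3/2})$. ∎

To prove Lemma 4.3, replace $u$ by $\bar u$ in (1), and replace the weights by their initial values. By (10), this changes each row's displacement by $\tilde O(\omega\rho+\eta\rho)$. The same estimate gives $|D_i^k|\lesssim\rho$.

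By (8), the $D_i^k$ for different $k$ are uncorrelated, and

$$\mathbb E|D_i^k|^2=\frac\alpha m\Big((1+o(1))\sum_\ell n_\ell\frac{\ell(\ell+q-1)}{(1+\ell(\ell+q-1))^2}(1-e^{-s_*\Theta_\ell})^2+O(1)\Big).$$

Here $\Theta_\ell$ is the eigenvalue of $\Theta$, and $n_\ell\sim2\ell^{q-1}/(q-1)!$ is the dimension of the degree-$\ell$ harmonics. Apart from $\ell=1$, only even degrees contribute. The sum is a Riemann sum in $r=\ell/\Lambda$, asymptotic to $(\gamma^2/d)B^2$ by dominated convergence. ∎

### A.4 Response to a Perturbation

We first extend (7) to all $\lambda,\nu$ and to any points $v_i,v_i'$ within $\tilde O(\rho)$ of $w_i^0$. If $\lambda,\nu\le m^{1/q}$, moving the points costs $\tilde O(\lambda^n\nu^{n'}\rho(\lambda+\nu))$ by (6), which (3) allows. If either frequency is larger, (6) and (3) bound each term in (7) separately.

In particular, along the trajectory, for $\psi\in E_\lambda$ and $\psi'\in E_\nu$ of unit $H$-norm,

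$$|J^k\psi|\lesssim p_\lambda,\qquad|(J^k-J_0^k)\psi|\lesssim\eta p_\lambda,\qquad|\Gamma^{jk}(\psi,\psi')-1_{j=k}\langle\psi,\psi'\rangle_H|\lesssim\eta p_\lambda p_\nu,\tag{13}$$

where $J_0^k$ is evaluated at the initial weights. The first two bounds follow from (6) by the same split of frequencies.

Now perturb $a$ in a direction $e$ with $|e|\lesssim1$, and perturb $\varsigma$ at rate at most one. Let $\delta$ denote the resulting derivative and $\theta$ the vector of all weights. Define $z_\lambda^k\in E_\lambda$ by

$$\langle z_\lambda^k,\psi\rangle_H=\delta(\sigma^k-g_k)(P_\lambda\psi).$$

During task $k$ we have $P_\lambda\delta u=\Theta z_\lambda^k$. Put

$$N_k=\sum_\lambda p_\lambda\int_{\text{task }k}\|P_\lambda\delta u\|_H\,ds,\qquad N=\sum_{k\ge t}N_k,\qquad R=\sup|\delta\theta-e|.$$

**Lemma A.3.** *Let $\rho\le\zeta\le1$. Suppose that $\|z_\lambda^t\|_H\lesssim\zeta p_\lambda$ at the start of task $t$, for all $\lambda\le m^{1/q}$. Then $N_t+R\lesssim\zeta$, and $N_k\lesssim\rho+\eta\zeta$ for $k>t$. Moreover, at all times after task $t$,*

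$$|\delta\theta-e+J_0^t\Psi|\lesssim\eta,\qquad\text{where }\Psi=\int_{\text{task }t}\delta u\,ds.\tag{14}$$

*Proof.* Differentiating (1) gives $\frac d{ds}\delta\theta=-J^k\delta u-(\delta J^k)u$. By (10), the last term has integrated norm $\tilde O(\rho+\eta R)$. Thus (13) gives

$$R\lesssim N+\rho+\eta R.\tag{15}$$

Let $\lambda\le m^{1/q}$. Differentiating (9) shows that during task $j$,

$$\dot z_\lambda^k=-1_{j=k}\Theta z_\lambda^k+\text{forcing}.$$

The forcing has two parts.

- The form $\Gamma^{kj}-1_{j=k}\langle\cdot,\cdot\rangle_H$, applied to $\delta u$, has integrated norm $\tilde O(\eta p_\lambda N)$ by (13).
- The form $\delta\Gamma^{kj}$, applied to $u$, is bounded using (6) and (10). The head variations contribute $\tilde O(\rho(1+R))$, and the row variations contribute $\tilde O(\rho(\lambda+\Lambda)R)$.

The total is $\tilde O(p_\lambda(\rho+\eta N+\eta R))$. On $E_\lambda$ we have $\int_0^{s_*}\|\Theta e^{-s\Theta}\|_{\rm op}\,ds\le C\tau_\lambda$. Also, $z_\lambda^k=0$ at the start of task $t$ for $k>t$. Duhamel's formula gives

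$$\int_{\text{task }k}\|P_\lambda\delta u\|_H\,ds\lesssim\tau_\lambda p_\lambda\big(1_{k=t}\zeta+\rho+\eta N+\eta R\big).\tag{16}$$

For $\lambda>m^{1/q}$, (6) gives directly

$$\|z_\lambda^k\|_H\lesssim\eta p_\lambda(R+1/\lambda)\le p_\lambda(\eta R+\rho).$$

This proves (16) for those $\lambda$ and shows that $N$ is finite.

Multiply (16) by $p_\lambda$ and sum using (3). Together with (15), and after absorbing the terms multiplied by $\eta$, this gives the bounds on $N_k$ and $R$. Finally, integrate the equation for $\delta\theta$. Replacing $J^t$ by $J_0^t$ costs $\tilde O(\eta N_t)$, and all other terms are $\tilde O(\eta)$. This proves (14). ∎

### A.5 Proof of Lemma 4.4

By (9),

$$F_Y=-\sum_{t<k\le t'}\int_{\text{task }k}\frac1m\sum_ia_i^ta_i^k(\nabla Y\cdot\nabla u)(w_i)\,ds.$$

Write $\delta F_Y=T_1+T_2+T_3+T_4$, according to whether the derivative falls on $a^t$, $a^k$, $w$ or $u$.

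Head $t$ is frozen after its task, so $T_1=\tilde G\cdot\delta a^t$. Here $\tilde G_i$ is $m^{-1/2}$ times the subsequent change in $Y(w_i)$, for $i\in\mathcal A_t$. Since $\|Y\|_{C^n}\lesssim\kappa^n$, Lemma 4.3 gives

$$|\tilde G|\lesssim\kappa\rho,\qquad|\tilde G-G_Y|\lesssim\kappa\rho(\omega+\kappa\rho).\tag{17}$$

Cauchy–Schwarz, (10) and (13) give

$$|T_2|\lesssim\kappa\rho\sum_{k>t}\sup|\delta a^k|,\qquad|T_3|\lesssim\kappa(\eta+\kappa\rho)\sup|\delta w|,\qquad|T_4|\lesssim\kappa\eta p_\kappa\sum_{k>t}N_k.\tag{18}$$

*Part (b).* Take $e=G_Y/\rho$ and hold $\varsigma$ fixed. By (G5), for $\psi\in E_\lambda$,

$$\Big|m^{-1/2}\sum_ie_i\psi(w_i^0)\Big|\lesssim\lambda^{q/2-1}m^{-1/2}\|\psi\|_H\le\rho p_\lambda\|\psi\|_H.$$

Moving the rows to their positions at the start of task $t$ costs $\tilde O(\rho)\|\psi\|_H$. So Lemma A.3 applies with $\zeta=\rho$, and $R+N\lesssim\rho$. Since $\kappa$ is fixed, (17) and (18) give $\delta F_Y=G_Y\cdot e+\tilde O(\omega\rho)$. Multiplying by $\rho$ proves (b).

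*Part (a).* Take any $|e|\le1$ and any rate at most one for $\varsigma$. By (6), Lemma A.3 applies with $\zeta=1$. Equation (14) gives $|\delta a^k|\lesssim\eta$ for $k>t$. Hence

$$|T_2|\lesssim\kappa\rho\eta,\qquad|T_4|\lesssim\kappa\eta^2p_\kappa\le\kappa\big(\eta^2+\eta\sqrt{\kappa^q/m}\big).$$

Insert (14) into $T_3$. The remainder contributes $\tilde O(\kappa\eta(\eta+\kappa\rho))$. Replacing the heads and the derivatives of $Y$ by their values at the initial weights costs $\tilde O(\kappa^2\rho(\eta+\kappa\rho))$. What remains is a sum over $k$ of

$$m^{-1/2}\int\frac1m\sum_i(a_i^t)^2a_i^k\big(\nabla^2Y(w_i^0)\nabla u(w_i)+\nabla^2u(w_i)\nabla Y(w_i^0)\big)\cdot\nabla\Psi(w_i^0)\,ds.$$

Decompose $u$ and $\Psi$ into blocks and apply the extended form of (7). That bound is uniform over both functions, so their dependence on the weights does not matter. Using (11) and $\sum_\nu p_\nu\|P_\nu\Psi\|_H\le N_t\lesssim1$, the display is

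$$\tilde O\big(m^{-1/2}\eta(\kappa^2B+\kappa\Lambda B)\big)=\tilde O(\kappa\eta(\eta+\kappa\rho)).$$

Thus $|T_3|\lesssim\kappa(\eta+\kappa\rho)^2$.

Finally, (14) gives

$$T_1=\tilde G\cdot e-m^{-1/2}\sum_i\tilde G_i\Psi(w_i^0)+\tilde O(\kappa\rho\eta).$$

Write $\tilde G_i=-m^{-1}\sum_k\int a_i^k(\nabla Y\cdot\nabla u)(w_i)\,ds$ in the middle term. Replacing $a_i^k\nabla Y(w_i)$ by its initial value costs $\tilde O(\kappa^2\rho^2)$. The rest is $\tilde O(\kappa\rho\eta)$, by (11) and (7) with the weights $1_{i\in\mathcal A_t}a_i^kZ(w_i^0)$.

Combining these estimates with (17) gives $|\delta F_Y-G_Y\cdot e|\lesssim\mathcal E_\kappa$. ∎

### A.6 Proof of Theorem 4.1

*Part (i).* Lemma A.2 gives the training error. By Lemma 4.3, the numerator of the ratio has expectation $(\gamma^2/d+o(1))m\rho^2$. With overwhelming probability the denominator is $(1+o(1))m/d$, by concentration at initialization and Lemma A.2. The ratio never exceeds $4d$, so its expectation is $(\gamma^2+o(1))\rho^2$.

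For the heads, (G3), (4), (10) and the high-frequency bound in Lemma A.2 give

$$\int\|u_s\|_\infty ds\lesssim\sum_\lambda\tau_\lambda\lambda^{q/2-2}+\omega B\lesssim1+B/\Lambda+\omega B.$$

This is smaller than $B$ by a power of $m$, so each head weight moves by $o(\rho)$.

*The main term.* For a tangent vector $D$ at $w$, the addition theorem gives

$$\sum_{\deg Y\le n}\phi_{\deg Y}^2(\nabla Y(w)\cdot D)^2=b_n|D|^2,$$

with $b_n$ independent of $w$ and $D$. By Parseval's identity, this increases to $\int(D\cdot x)^21_{w\cdot x>0}\,d\mu(x)=|D|^2/(2d)$. Since $\mathcal A_t$ is independent of the $D_i$,

$$\sum_{\deg Y\le n}\phi_{\deg Y}^2\,\mathbb E|G_Y|^2=b_n\mathbb E|D_1|^2,\qquad b_n\uparrow\frac1{2d}.\tag{19}$$

By Lemma 4.3, $\mathbb E|D_1|^2/(2d)$ is the square of the right side of (ii).

*A cutoff.* Condition on all randomness except $a$, and let $\Omega'$ be the corresponding section of $\Omega$. Put

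$$\chi(a)=\max\{0,1-m\operatorname{dist}(a,\Omega')\},$$

with $\chi=0$ if $\Omega'$ is empty. This function is even and $m$-Lipschitz, and Lemma 4.4 holds on its support. Its gradient vanishes almost everywhere on $\Omega'$. Terms containing $1-\chi$ or $\nabla\chi$ therefore have expectation $O(m^{-D})$ for every $D$.

*Part (ii).* Fix $Y$. Gaussian integration by parts and Lemma 4.4(b) give

$$\mathbb E[\chi F_Y\,(G_Y\cdot a)]=\mathbb E[G_Y\cdot\nabla_a(\chi F_Y)]=\mathbb E|G_Y|^2+o(\rho^2).$$

Since $\mathbb E(G_Y\cdot a)^2=\mathbb E|G_Y|^2$, the inequality $x^2\ge2xy-y^2$ yields

$$\mathbb EF_Y^2\ge\mathbb E|G_Y|^2-o(\rho^2).\tag{20}$$

Sum over $\deg Y\le n$ using (2) and (19). Then let $W\to\infty$, followed by $n\to\infty$.

*Part (iii).* Replacing $(a,\varsigma)$ by $(-a,-\varsigma)$ negates head $t$ and leaves every row trajectory unchanged. Thus $\chi(F_Y-G_Y\cdot a)$ is odd in $a$ at $\varsigma=0$, and its conditional mean there is zero.

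The bound on $\partial_\varsigma F_Y$ in Lemma 4.4(a) controls its conditional mean at $\varsigma=1$. The Gaussian Poincaré inequality, $\operatorname{Var}Z\le\mathbb E|\nabla Z|^2$, controls its conditional variance. Hence

$$\mathbb E(F_Y-G_Y\cdot a)^2\lesssim\mathcal E_\kappa^2.$$

Use this for degrees up to a cutoff $\kappa_0\le m^{1/q}$. The squares $\phi_{\deg Y}^2$ in a dyadic block at $\kappa$ sum to $O(\kappa^{-3})$, and $F_Y=0$ in degree zero. Above $\kappa_0$, (12) bounds block $\kappa$ of $\mathbf M_{t'}-\mathbf M_t$ by $\tilde O(\rho\sqrt{m/\kappa^d}+\rho\kappa^{-1/2})$. With (19) we obtain, for every $\beta$ in the theorem,

$$\epsilon_{t,t'}\le\sqrt{\frac{\mathbb E|D_1|^2}{2d}}+\tilde O\Big(\omega\rho+\eta^2+\kappa_0^{3/2}\rho^2+\eta\sqrt{\frac{\kappa_0^{d-2}}m}+\rho\sqrt{\frac m{\kappa_0^d}}+\frac\rho{\sqrt{\kappa_0}}\Big).\tag{21}$$

Now let $\beta>\frac2{d+1}$, so that $\Lambda\le m^{1/(d+1)}$. Take $\kappa_0=m^{1/d+c}$ with $c>0$ small. After division by $\rho$, the second, third and fourth error terms are at most

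$$m^{2/(d+1)-\beta},\qquad m^{3/(2d)-\beta+3c/2},\qquad m^{1/(d+1)-1/d+cd/2}.$$

These are negative powers of $m$, because $\frac3{2d}<\frac2{d+1}$ for $d\ge4$. The other three terms, divided by $\rho$, are negative powers as well. The error in (21) is therefore $o(\rho)$. ∎

### A.7 Proof of Corollary 4.2

Suppose first that $s_*\ge m$, so that $\rho\ge m^{-3/(2d)}$. By (10), the degree-one part of $\mathbf M_t-y_t$ has norm $\tilde O(B/s_*)=o(\rho)$. By (19) and (20), the degree-one part of $\mathbf M_{t'}-\mathbf M_t$ has root mean square at least a constant times $\rho$. The lower bound follows.

Suppose next that $s_*\le m$. Choose a dyadic $\lambda\asymp\Lambda(\log m)^C$ with $C$ large. Then (12) gives $\|P_\lambda(\sigma^t-\sigma_0^t)\|=o(\lambda^{q/2})$ at all times. On the other hand, $\mathbb E\|P_\lambda\sigma_0^t\|^2\asymp\lambda^q$ and $\|P_\lambda g_t\|=O(1)$. So this block of $\mathbf M_{t'}-y_t$ has root mean square of order $\lambda^{-3/2}\gtrsim m^{-3/(2d)}$.

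For the upper bound, take $\kappa_0=m^{1/d}$ in (21). When $s_*\le m$, this gives $\epsilon_{t,t'}\lesssim\rho+\eta^2$. At $s_*=m^{2d/(2d+1)}$ we have

$$\rho\le\eta^2=\Lambda^{-3/2}=m^{-3/(2d+1)}.$$

Adding the training error from Lemma A.2 completes the proof. ∎
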